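# ON THE NUMBER OF PARTICLES REQUIRED BY A PARTICLE FILTER UNDER AVERAGED MOMENT CONDITIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how many particles a particle filter needs, in the worst case, to process $M$ fixed measurements when its weight moments are bounded on average rather than uniformly over the starting points. We assume positive weights and bounded mean $q$th moments of the smoothing-to-importance density ratios at every horizon up to $M$. No mixing is assumed. With multinomial resampling, the number needed for bounded path functionals has exact order $M$ if $q\ge(3+\sqrt5)/2$, and $M^{1/q}(M/\log M)^{1/(q-1)}$ for smaller $q>1$. Second moments thus give $M^{3/2}/\log M$. The superlinear lower bounds are attained by stochastic differential equation (SDE) models depending on $M$, and they apply to every method that places its particles by a limited number of importance draws per step. We also prove $L_p$ bounds that are polynomial in $M$. Finally, we construct a filter with a varying population which, under second moments, needs only $O(M\log M)$ particles per step on average.

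***Index Terms*—** particle filter, moment condition, sample size, Girsanov theorem, lower bound

## 1. INTRODUCTION

This article concerns the cost of particle filtering in models such as

$$dX(t)=f(X(t),t)\,dt+L(t)\,dB(t),\qquad y_k\sim\rho_k(y_k\mid X(t_k)),\quad k=1,\dots,M, \tag{1}$$

where $B$ is a Brownian motion and $L(t)$ is invertible. The measurements are fixed and need not come from the model.

The Girsanov theorem based filter [1] for (1) has unbounded weights. Building on [2], Särkkä and Moulines [3] proved its $L_p$-convergence when the $p$th weight moments are bounded uniformly over the starting point of each step. They closed by suggesting that the uniformity might be relaxed. Their induction produces constants that grow exponentially in $M$.

For a single importance sampling step, the second moment of the density ratio already controls the sample size [4]; see also [5]. In a particle filter the corresponding averaged moments control the asymptotic variance [6], and one might expect them to give the usual rule that $N$ should be proportional to $M$. That rule has been proved under pointwise or operator norm bounds [7, 8] and under drift conditions [9]. Minorization and confinement assumptions give a still better dependence on $M$ for the current state [10, 11]. The closest result with averaged moments is that of Golowich et al. [12]. They show that $O(M^2)$ particles suffice when certain $\chi^2$-divergences for the final horizon are bounded and the one-step density ratios are bounded.

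We find the exact price of averaging when the moments are controlled at all horizons. The linear rule survives precisely for moments of order

$$q\ge q_*=\frac{3+\sqrt5}{2}=2.618\ldots$$

Theorem 2 gives the upper bounds and Theorem 8 the matching lower bounds. Below $q_*$, no choice of resampling rule or look-ahead weighting avoids the loss. A variant of the construction shows that the quadratic bound of [12] is optimal, up to logarithms, under their assumptions. Theorem 13 shows that for $q=2$ the loss comes from fixing the population size.

## 2. THE PARTICLE FILTER

The importance process is $dS=g(S,t)\,dt+L(t)\,dB$, where $g$ may depend on the measurements. We assume that both SDEs are well posed, that their laws on each interval are equivalent, and that $\rho_k>0$. Let $x_k$ denote the path segment on $[t_{k-1},t_k]$ and $\Pi_k$ its kernel under the importance process. The law $\Pi_1$ includes the draw of the initial point from its prior. With $h=f-g$, the weight is

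$$w_k=z_k\,\rho_k(y_k\mid S(t_k)),\qquad z_k=\exp\Big(\int_{t_{k-1}}^{t_k}(L^{-1}h)^TdB-\frac12\int_{t_{k-1}}^{t_k}|L^{-1}h|^2dt\Big).$$

**Algorithm 1** (Particle filter). *Start from empty paths and $\hat Z_0=1$. For $k=1,\dots,M$:*

1. *If $k>1$, choose $N$ ancestors, independently given the past, so that particle $i$ is chosen $N\tilde w_{k-1}^{(i)}$ times in expectation.*
2. *Extend each ancestor by an independent draw from $\Pi_k$. This gives paths $\xi_k^{(i)}$ with weights $w_k^{(i)}$.*
3. *Normalize the weights to $\tilde w_k^{(i)}$ and set*
$$\eta_k^N=\sum_{i}\tilde w_k^{(i)}\delta_{\xi_k^{(i)}},\qquad \hat Z_k=\hat Z_{k-1}\,\frac1N\sum_i w_k^{(i)}.$$

Step 1 covers multinomial, residual and stratified resampling. Our upper bounds use nothing specific to SDEs. They hold for arbitrary kernels $\Pi_k$ and positive weights $w_k$.

## 3. MEASURE-THEORETICAL INTERPRETATION

The likelihood and the posterior law of the path $x_{1:k}$ are

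$$Z_k=\int\prod_{j\le k}w_j\,\Pi_j,\qquad \eta_k=\frac1{Z_k}\prod_{j\le k}w_j\,\Pi_j .$$

We assume $Z_k<\infty$, and put $Z_0=1$ and $\ell_k=\hat Z_k/Z_k$. For $k\le m$ define

$$\beta_{k,m}(x_{1:k})=\int\prod_{j=k+1}^m w_j\,\Pi_j,\qquad V_{k,m}=w_k\,\beta_{k,m}\,\frac{Z_{k-1}}{Z_m}.$$

Thus $V_{k,m}$ is the density of the smoothing law of $x_{1:k}$ given $y_{1:m}$ with respect to the ideal importance law $\eta_{k-1}\Pi_k$. For $q>1$ the *averaged moment* is

$$v_q=\max_{m\le M}\frac1M\sum_{k=1}^m v_{k,m},\qquad v_{k,m}=(\eta_{k-1}\Pi_k)(V_{k,m}^q)=\eta_m(V_{k,m}^{q-1}). \tag{2}$$

Here the starting point of each step is integrated against the exact filter.

Fix a horizon $m$ and write $V_k=V_{k,m}$. For a function $F$ of $x_{1:m}$ let $F_k=\eta_m(F\mid x_{1:k})$. Define positive random measures by $\Gamma_0=\eta_m$ and

$$\Gamma_k(F)=\frac{\ell_{k-1}}N\sum_{i=1}^N(V_kF_k)(\xi_k^{(i)})=\ell_k\,\eta_k^N\Big(\frac{d\eta_m}{d\eta_k}F_k\Big), \tag{3}$$

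where $d\eta_m/d\eta_k=\beta_{k,m}Z_k/Z_m$ is the density on $x_{1:k}$. In particular, $\Gamma_m=\ell_m\eta_m^N$.

Let $\mathcal G_k$ be generated by the first $k$ steps. Since $\Pi_k(V_kF_k)=(d\eta_m/d\eta_{k-1})F_{k-1}$ and the resampling is unbiased, $\Gamma_k(F)$ is a martingale (cf. [6]). The summands in (3) are independent given $\mathcal G_{k-1}$, so

$$\mathrm{Var}[\Gamma_k(F)\mid\mathcal G_{k-1}]\le\frac{\ell_{k-1}}N\Gamma_{k-1}(V_kF_k^2), \tag{4}$$

and, for $F\ge0$,

$$\mathrm E[\Gamma_k(1)\Gamma_k(F)\mid\mathcal G_{k-1}]\le\Gamma_{k-1}(1)\Gamma_{k-1}(F)+\frac{\ell_{k-1}}N\Gamma_{k-1}(V_kF). \tag{5}$$

These facts remain true if the number of particles at step $k$ is $\mathcal G_{k-1}$-measurable. For $|\phi|\le1$ we also have

$$|\eta_m^N(\phi)-\eta_m(\phi)|\le\min\big\{2,\ |\Gamma_m(\phi)-\eta_m(\phi)|+|\Gamma_m(1)-1|\big\}. \tag{6}$$

If $\Pi_k(V_{k,m}^2)\le c$ at every starting point, then $\Gamma_{k-1}(V_k)\le c\,\ell_{k-1}$. In that case (4) gives $\mathrm E\ell_m^2\le(1+c/N)^m$, which is the linear rule. Under (2) we know only the means of the two factors on the right of (4), and these factors may be large together.

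## 4. $L_p$ CONVERGENCE THEORY

Let $M\ge2$, $q>1$ and $v_q\le v<\infty$. Put

$$\alpha=\max\Big\{1,\ \frac1q+\frac1{q-1}\Big\},\qquad N_c=\begin{cases}M^{1/q}\,(vM/\log M)^{1/(q-1)},&q<q_*,\\[2pt] v^{1/(q-1)}M,&q\ge q_*.\end{cases} \tag{7}$$

Note that $\alpha=1$ exactly when $q\ge q_*$.

**Theorem 2.** *Assume that the weights are positive and that $v_q\le v$, and let $p=\max\{q,2q-2\}$. There is a constant $C_q$, depending only on $q$, such that Algorithm 1 satisfies*

$$\mathrm E\,|\eta_m^N(\phi)-\eta_m(\phi)|^p\le C_q\,v\,\Big(\frac{M^\alpha}N\Big)^{q-1}, \tag{8}$$

$$\mathrm E\,|\eta_m^N(\phi)-\eta_m(\phi)|^2\le C_q\Big(\frac{N_c}N\Big)^{\min\{1,q-1\}} \tag{9}$$

*for all $N$, all $m\le M$ and all measurable path functionals with $|\phi|\le1$. Both bounds also hold with the error replaced by $\min\{1,|\hat Z_m/Z_m-1|\}$.*

For $q\ge2$, the right side of (8) is $C_qv(M^\alpha/N)^{p/2}$, which is the Monte Carlo rate. The assumptions of [3] for an order $p\ge2$ imply $v_q<\infty$ with $q=1+p/2$.

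In this section $C$ denotes constants that depend only on the moment orders. We need three classical inequalities.

**Lemma 3.** *Let $d_i$ be martingale differences for a filtration $\mathcal H_i$, and let $\zeta_i\ge0$ be arbitrary random variables. Then*

1. $\mathrm E|\sum d_i|^r\le2\sum\mathrm E|d_i|^r$ *for* $1\le r\le2$;
2. $\mathrm E|\sum d_i|^r\le C\,\mathrm E(\sum\mathrm E[d_i^2\mid\mathcal H_{i-1}])^{r/2}+C\sum\mathrm E|d_i|^r$ *for* $r\ge2$;
3. $\mathrm E(\sum\mathrm E[\zeta_i\mid\mathcal H_i])^r\le C\,\mathrm E(\sum\zeta_i)^r$ *for* $r\ge1$.

*Proof.* See [13], [14, Theorem 2.12] and [15, Lemma 16.1], respectively. ∎

**Lemma 4.** *Let $\tau\le m$ be a stopping time. Let $T$ be a deterministic function of $x=x_{1:m}$, finite $\eta_m$-almost surely, such that*

$$\frac1N\sum_{k\le\tau}\ell_{k-1}V_k(x)\le T(x)\quad\text{for all }x. \tag{10}$$

*If $r\ge2$ and $|F|\le1_A$, then*

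$$\mathrm E|\Gamma_\tau(F)-\eta_m(F)|^r\le C\,\eta_m\big(1_A(T^{r/2}+T^{r-1})\big).$$

*Proof.* By Fatou's lemma we may assume that $T$ is bounded on $A$. Then $H=\Gamma_\tau(1_A)$ is bounded, by (3) and (10).

Let $e_k^i$ be the $i$th summand of (3), including the factor $\ell_{k-1}/N$, multiplied by $1_{\{k\le\tau\}}$. In lexicographic order, the variables $e_k^i-\mathrm E[e_k^i\mid\mathcal G_{k-1}]$ are martingale differences with sum $\Gamma_\tau(F)-\eta_m(F)$. Parts 2 and 3 of Lemma 3 bound its $r$th absolute moment by $C\,\mathrm E(\sum_{k,i}(e_k^i)^2)^{r/2}$. Since $F_k^2\le(1_A)_k$, optional stopping gives

$$\sum_i(e_k^i)^2\le\mathrm E[\zeta_k\mid\mathcal G_k],\qquad \zeta_k=1_{\{k\le\tau\}}\frac{\ell_{k-1}}N\Gamma_\tau(V_k1_A).$$

By (10), $\sum_k\zeta_k\le\Gamma_\tau(T1_A)$. A second use of part 3 yields

$$\mathrm E|\Gamma_\tau(F)-\eta_m(F)|^r\le C\,\mathrm E\,\Gamma_\tau(T1_A)^{r/2}. \tag{11}$$

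We now apply Hölder's inequality to the measure $\Gamma_\tau$. On $\{H\le2\}$ it gives $\Gamma_\tau(T1_A)^{r/2}\le C\,\Gamma_\tau(T^{r/2}1_A)$. On $\{H>2\}$ we have $H\le2|H-\eta_m(A)|$. There, with $\theta=r/(2r-2)$ and any $\epsilon>0$,

$$\Gamma_\tau(T1_A)^{r/2}\le H^{r(1-\theta)}\,\Gamma_\tau(T^{r-1}1_A)^\theta\le\epsilon|H-\eta_m(A)|^r+C_\epsilon\Gamma_\tau(T^{r-1}1_A).$$

Since $\mathrm E\Gamma_\tau=\eta_m$, the right side of (11) is at most

$$C\epsilon\,\mathrm E|H-\eta_m(A)|^r+C'_\epsilon\,\eta_m\big(1_A(T^{r/2}+T^{r-1})\big).$$

For $F=1_A$ and small $\epsilon$, the first term is absorbed into the left side of (11). Substituting the resulting bound proves the claim for all $F$. ∎

**Lemma 5.** *Let $\Phi(u)=\min\{|u|^p,|u|^q\}$. Let $\tau$ be the first $k\le M$ with $\sum_{j\le k}\Phi(\ell_j-1)>M$, and $\tau=\infty$ if there is none. For $m\le M$ and $|\phi|\le1$,*

$$\mathrm E\big[\Phi(\Gamma_m(\phi)-\eta_m(\phi))\,1_{\{\tau\ge m\}}\big]\le Cv(M^\alpha/N)^{q-1}.$$

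*Proof.* Since $\ell^q\le2^q(1+\Phi(\ell-1))$ for $\ell\ge0$,

$$\sum_{k\le\tau\wedge m}\ell_{k-1}^q\le2^{q+1}M. \tag{12}$$

It suffices to bound $\mathrm E\,\Phi(\Gamma_{\tau\wedge m}(\phi)-\eta_m(\phi))$.

If $q\le2$, then $\Phi(u)=|u|^q$. Part 1 of Lemma 3 and (12) give the bound

$$C\sum_{k\le m}\mathrm E\Big[1_{\{k\le\tau\}}\Big(\frac{\ell_{k-1}}N\Big)^{q-1}\Gamma_k(V_k^{q-1})\Big]\le C\Big(\frac{M^{1/q}}N\Big)^{q-1}Mv,$$

which is the claim.

Let $q>2$ and $q'=q/(q-1)$, and write $\|V\|_a=(\sum_{k\le m}V_k^a)^{1/a}$. By (12) and Hölder's inequality, (10) holds for $\tau\wedge m$ with

$$T=(2^{q+1}M)^{1/q}\,\|V\|_{q'}/N.$$

We have $\|V\|_{q'}\le M^{(1/q'-1/(q-1))_+}\|V\|_{q-1}$ and $\eta_m(\|V\|_{q-1}^{q-1})\le Mv$. Hence $\eta_m(T^{q-1})\le Cv(M^\alpha/N)^{q-1}$.

Apply Lemma 4 to $\phi1_{\{T\le1\}}$ with $r=p=2q-2$, and to $\phi1_{\{T>1\}}$ with $r=q$. Both bounds are at most $C\eta_m(T^{q-1})$. The inequality $\Phi(a+b)\le2^p(|a|^p+|b|^q)$ completes the proof. ∎

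The logarithm in (7) requires a second argument. Define functions of the path by

$$\psi_0=1,\qquad\psi_k=1+\frac1N\sum_{j=1}^k\psi_{j-1}V_{j,k}.$$

This is a recursive form of the second moment expansions in [7, 16]. We combine it with a truncation of the kind used in [5].

**Lemma 6.** *For $|\phi|\le1$,*

$$\mathrm E\min\{1,|\Gamma_m(\phi)-\eta_m(\phi)|^2\}\le4\,\eta_m(\min\{1,\psi_m-1\}).$$

*Proof.* We show by induction that $\mathrm E[\ell_m^2\eta_m^N(F)]\le\eta_m(\psi_mF)$ for $F\ge0$. If this holds at all horizons $k<m$, then the second expression in (3) gives

$$\mathrm E[\ell_k\Gamma_k(F)]\le\eta_m(\psi_kF),\qquad 0\le k<m, \tag{13}$$

where the case $k=0$ is trivial. Summing (5) over $k$ and applying (13) to $V_kF$ proves the claim at horizon $m$.

Let $A=\{\psi_m\le2\}$. By (4) and (13),

$$\mathrm{Var}\,\Gamma_m(\phi1_A)\le\frac1N\sum_{k\le m}\eta_m(\psi_{k-1}V_k1_A)=\eta_m((\psi_m-1)1_A).$$

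Also $\mathrm E|(\Gamma_m-\eta_m)(\phi1_{A^c})|\le2\eta_m(A^c)$. Now use $\min\{1,(a+b)^2\}\le2a^2+2|b|$. ∎

**Lemma 7.** *If $1<q<q_*$ and $s=q-1$, then $\eta_m(\min\{1,(\psi_m-1)^s\})\le C(N_c/N)^s$.*

*Proof.* Put $\epsilon=(N_c/N)^s=vM^{1+s/q}/(N^s\log M)$, $q'=q/s$ and $\omega_j=V_{j,m}$. For $k\le m$ define

$$W_k=\sum_{j\le k}\frac{V_{j,k}^q}{\omega_j},\qquad\Psi_k=\sum_{j\le k}\psi_{j-1}^{q'}\,\omega_j^{1/s}.$$

Since $\omega_j$ is the density of $\eta_m$ on $x_{1:j}$ with respect to $\eta_{j-1}\Pi_j$, we have $\eta_m(W_k)\le Mv$. Hölder's inequality gives

$$\psi_k-1\le\Psi_k^{1/q'}W_k^{1/q}/N. \tag{14}$$

For $k<m$ let $a_k=(\omega_{k+1}W_k)^{1/q}/N$. It follows from (14) that

$$\Psi_{k+1}\le\big(1+(2a_k)^{q'}\big)\Psi_k+2^{q'}\omega_{k+1}^{1/s}.$$

The condition $q<q_*$ means that $s<q'$, so $\log(1+(2a)^{q'})\le Ca^s$ for all $a\ge0$. Therefore

$$\Psi_m\le2^{q'}e^{C\Lambda}\sum_{j\le m}\omega_j^{1/s},\qquad\Lambda=\sum_{k<m}a_k^s.$$

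Insert this into (14), and use $W_m=\|\omega\|_s^s$ and $\|\omega\|_{1/s}\le M^{(s-1/s)_+}\|\omega\|_s$. For a constant $C_1$ depending only on $q$, we obtain

$$(\psi_m-1)^s\le2^se^{C_1\Lambda}\,M^{(s-1)_+}\,W_m/N^s. \tag{15}$$

Hölder's inequality, applied to the sum and the integral together, gives

$$\eta_m(\Lambda)\le N^{-s}\,\eta_m(W_m)^{1/q}\Big(\sum_{k<m}\eta_m(W_k)\Big)^{s/q}\le\epsilon\log M.$$

Let $2\kappa=1+s/q-\max\{1,s\}$, which is positive because $q<q_*$. The set $\{C_1\Lambda>\kappa\log M\}$ has $\eta_m$-measure at most $C\epsilon$. Over its complement, the integral of (15) is at most $2^s\epsilon M^{-\kappa}\log M\le C\epsilon$. ∎

*Proof of Theorem 2.* Markov's inequality and Lemma 5 with $\phi=1$ give

$$\mathrm P(\tau\le M)\le\frac1M\sum_{m\le M}\mathrm E[\Phi(\ell_m-1)1_{\{\tau\ge m\}}]\le Cv(M^\alpha/N)^{q-1}.$$

Together with Lemma 5, this bounds $\mathrm E\min\{1,|\Gamma_m(\phi)-\eta_m(\phi)|^p\}$ by the right side of (8). The case $\phi=1$ is the statement about $\hat Z_m$, and (6) gives (8).

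For $q\ge q_*$, (9) follows from (8) by Jensen's inequality. For $q<q_*$, it follows from (6) and Lemmas 6 and 7, with Jensen's inequality when $q>2$. ∎

## 5. SHARPNESS OF THE BOUNDS

By a *sampler with budget $N$* we mean a procedure that repeatedly selects a path $x_{1:k-1}$ it has already generated, possibly the empty one, and extends it by a fresh draw from $\Pi_k$. It may make at most $N$ such draws for each $k$. Its output is a measure supported on the generated paths.

The selections, their order and the output weights may depend on the whole model, on all measurements and on all earlier draws. The class therefore contains Algorithm 1 with any resampling rule, adaptive or biased, and with any look-ahead weighting. It does not allow a change of the importance process or resampling between measurement times.

**Theorem 8.**

1. *Let $1<q<q_*$ and $v\ge4^{q+1}$, and let $M$ be large enough in terms of $q$. There are a three-dimensional model (1) with $g=f$, measurements for which $v_q\le v$, and a set $E\subset\mathbb R^3$ with $\eta_M(X(t_M)\in E)\ge0.9$, such that the following holds. Every sampler with budget $N\le c_qN_c$ generates no path with $X(t_M)\in E$, with probability at least $0.9$. Here $c_q>0$ depends only on $q$. The model has a Lipschitz drift and Gaussian measurement noise, and depends on $q$, $v$ and $M$.*
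2. *There are a model with $v_q=1$ for every $q$ and a functional $|\phi|\le1$ for which Algorithm 1 with multinomial resampling has mean square error $1-(1-1/N)^M$ at time $M$.*

Hence the order of $N_c$ in $M$ is exact for every $q>1$.

For part 1 we start with a finite Markov chain, used as its own importance process. Set

$$D=\lceil\log_2(20M)\rceil,\quad K=\Big\lfloor\frac{M-1}D\Big\rfloor,\quad\lambda=\frac v{4^{q+1}},\quad b=M^{1/q},\quad\frac1\pi=b\,(\lambda K)^{1/(q-1)}.$$

For large $M$ we have $b\le K$ and $1/(2\pi)\ge c_qN_c$. Split the times $2,\dots,DK+1$ into $D$ consecutive blocks of length $K$.

At time 1 the chain draws a *test time* uniformly from the first block. When a test time arrives, the chain passes the test with probability $\pi$. If it passes, it immediately draws its next test time uniformly from the next block, or, in the last block, enters an absorbing state *done*. If it fails, it enters an absorbing state *dead*. The state records the next test time and whether a test has just been passed.

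Let $A_k$ be the event that $k$ is a test time. We provisionally set $w_k=0$ in the dead state, and otherwise

$$w_k=b^{1_{A_{k+1}}}\,(b\pi)^{-1_{A_k}}.$$

A path is thus given extra weight just before its test, and this keeps the averaged moments small. A sampler with a fixed budget cannot turn the extra weight into more than $N$ attempts.

**Lemma 9.** *For this chain, $v_q\le3v/4$.*

*Proof.* Let $\bar{\mathrm P}$ be the law of the chain conditioned on passing all tests. Under $\bar{\mathrm P}$ the test times are independent and uniform in their blocks. Hence $\bar{\mathrm P}(A_k)\le1/K$ and $\bar{\mathrm P}(A_j\cap A_k)\le1/K^2$ for $j\ne k$.

Put $G_m=b^{1_{A_{m+1}}}$. On a path that has passed $j$ tests and failed none, $w_1\cdots w_m=\pi^{-j}G_m$. So $\eta_m$ has density $G_m/Z_m$ with respect to $\bar{\mathrm P}$, and $Z_m=\bar{\mathrm E}G_m\in[1,2]$. With $\bar G=\bar{\mathrm E}[G_m\mid x_{1:k}]$ we get

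$$V_{k,m}=\frac{Z_{k-1}}{Z_m}\,\bar G\,(b\pi)^{-1_{A_k}},\qquad v_{k,m}\le2^{q-1}\,\bar{\mathrm E}\big[\bar G^q(1+\lambda K1_{A_k})\big]. \tag{16}$$

If $k\le m-2K$, then $A_{m+1}$ is independent of $x_{1:k}$. In this case $\bar G\le2$ and $v_{k,m}\le2^{2q-1}(1+\lambda)$. For the at most $2K$ remaining values of $k$, Jensen's inequality gives

$$v_{k,m}\le2^{q-1}\bar{\mathrm E}\big[(1+M1_{A_{m+1}})(1+\lambda K1_{A_k})\big]\le2^{q-1}(1+M/K)(1+\lambda).$$

Since $\lambda\ge1$, summing gives $\sum_kv_{k,m}\le3\cdot4^q\lambda M=3vM/4$. ∎

**Lemma 10.** *A sampler with budget $N$ reaches the state done with probability at most $K(N\pi)^D$.*

*Proof.* Call a time $k$ *open* if the sampler ever generates a path of length $k-1$ whose next test time is $k$. Let $O_j$ be the number of open times in block $j$. At most $NO_j$ draws attempt a test in that block. Each attempt succeeds with conditional probability $\pi$, so the expected number of successes in the block is at most $N\pi\,\mathrm EO_j$.

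Each success draws a single new test time, and every open time in block $j+1$ arises in this way. Therefore $\mathrm EO_{j+1}\le N\pi\,\mathrm EO_j$. Since $O_1\le K$, the expected number of successes in the last block is at most $K(N\pi)^D$. ∎

**Lemma 11.** *Let $P_1,\dots,P_M$ be transition matrices on $\{1,\dots,I\}$ and let $\epsilon>0$. There are cells $E_i=[i-\frac14,i+\frac14]\times[-A,A]^2$ and an SDE of the form (1), with drift Lipschitz in $x$, such that*

$$\mathrm P(X(k)\in E_j\mid X(k-1)=x)\ge P_k(i,j)-\epsilon\quad\text{for all }i,j,k\text{ and }x\in E_i.$$

*Proof.* Let $\zeta$ be standard normal, and take $A>I+2$ with $\mathrm P(|\zeta|>A-1)\le\epsilon/4$. By smoothing quantile functions, choose Lipschitz maps $H_k:\mathbb R^2\to[0,I]$ such that $\mathrm P(H_k(u,\zeta)=j)\ge P_k(i,j)-\epsilon/4$ whenever $|u-i|\le\frac14$.

On the three successive thirds of $[k-1,k]$, move one coordinate at a time according to

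$$dX_2=-\mu X_2\,dt+\sqrt{2\mu}\,dB_2,\qquad dX_3=\mu\,(H_k(X_1,X_2)-X_3)\,dt,\qquad dX_1=\mu\,(X_3-X_1)\,dt.$$

As $\mu\to\infty$, the law of $X_2(k)$ tends to that of $\zeta$ in total variation, and both $X_1(k)$ and $X_3(k)$ approach $H_k(X_1(k-1),X_2(k))$. The convergence is uniform over starting points in the cells. For large $\mu$, the endpoint therefore lies in $E_j$, at distance at least $1/8$ from its boundary, with probability at least $P_k(i,j)-3\epsilon/4$.

Finally, replace the zero diagonal entries of $L(t)$ by a small positive number. If it is small enough, Gronwall's inequality shows that the endpoint moves by less than $1/8$ with probability at least $1-\epsilon/4$, uniformly in the starting point. ∎

*Proof of Theorem 8.* Give the dead state a small positive weight, and realize the chain by Lemma 11 with $t_k=k$. Let the measurement be $\theta_k(X(k))$ plus standard normal noise, with observed value $y_k=0$. Choose $\theta_k$ so that $e^{-\theta_k^2/2}$ is proportional to $w_k$ on the cells. Let $E$ be the cell of the state done.

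The weights are bounded, and

$$v_{k,m}=Z_{k-1}^{q-1}Z_m^{-q}\,\mathrm E\big[w_1\cdots w_{k-1}(w_k\beta_{k,m})^q\big].$$

As $\epsilon\to0$, the law of the sequence of visited cells converges to that of the chain, and $\beta_{k,m}$ converges uniformly on the cells. For the chain, the displayed expression is continuous in the weight of the dead state. Choosing this weight small and then $\epsilon$ small, we obtain $v_q\le v$ from Lemma 9, and likewise $\eta_M(X(M)\in E)\ge0.9$.

Let $N\le1/(2\pi)$. Each draw started in a cell can be coupled with a draw of the chain so that they agree with probability at least $1-I\epsilon$. A sampler for the SDE, stopped at the first disagreement, is then a randomized sampler for the chain. By Lemma 10, the probability of generating a path with $X(M)\in E$ is at most $K2^{-D}+MI\epsilon/(2\pi)$. This is at most $0.1$ for small $\epsilon$, which proves part 1.

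For part 2, take $g=f$, let $\rho_k$ be independent of the state, and let $\phi$ be the sign of a standard normal $X(0)$. Then $V_{k,m}=1$ and $\eta_k(\phi)=0$. The quantity $1-\mathrm E\,\eta_k^N(\phi)^2$ equals $1-1/N$ at $k=1$ and is multiplied by $1-1/N$ at each later step. ∎

**Moments at the final horizon only.** Theorem 3.2 of [12] shows that $O(H^2)$ particles suffice to sample approximately from the posterior over $H$ steps, with multinomial resampling, under two conditions. The posterior transitions must have bounded densities with respect to the importance transitions. The $\chi^2$-divergences of the final smoothing laws from the filtering laws must also be bounded. Our construction shows that order $H^2/\log^4H$ is necessary for that algorithm under the same conditions.

Take $q=2$, $\lambda=1$, $b=K$ a power of two, $D=\log_2K+5$ and $M=DK+1$. Then $\pi=K^{-2}$. Since $G_M=1$, (16) gives $v_{k,M}\le4$.

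Divide each step into $2\log_2K$ substeps, and replace each test by one fair coin per substep, all of which must show heads. Apply the weight, and draw the next test time, only at the last substep. The horizon is now $H=O(K\log^2K)$. The transition densities are at most 2, and Jensen's inequality bounds the divergences by 4. Both stay bounded when the dead state has a sufficiently small positive weight.

Resampling within a step is independent of the coins, so an open time still yields at most $N\pi$ successes in expectation. The proof of Lemma 10 applies, and the filter fails for $N\le K^2/2$.

## 6. A FILTER WITH A VARYING NUMBER OF PARTICLES

Inequality (4) suggests a remedy: make the population at step $k$ proportional to $\ell_{k-1}$. This requires the unknown $Z_{k-1}$, which we replace by a median over several filters.

Random population sizes are classical [17]. Medians have been used to make importance sampling and normalizing constant estimates robust [18, 19]. Here the median is also fed back to determine the population sizes.

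**Algorithm 12** (Median-normalized filter). *Given integers $N_0$ and $J$, run $J$ copies of Algorithm 1 with multinomial resampling and independent random inputs. Put $c_0=1$. At step $k$:*

1. *Copy $j$ uses $N_k^j=\lceil N_0\hat Z_{k-1}^j/c_{k-1}\rceil$ particles. If this would bring its total number of draws above $127N_0M$, the copy is dropped.*
2. *Let $c_k$ be a median of the $\hat Z_k^j$ over the remaining copies, and let $\hat\eta_k(\phi)$ be a median of their estimates of $\eta_k(\phi)$. Stop if no copy remains.*

For a function $F$ of $x_{1:m}$ put

$$\sigma_m^2(F)=\sum_{k\le m}\eta_m(V_{k,m}F_k^2).$$

For $F=\phi-\eta_m(\phi)$ this is the usual asymptotic variance of Algorithm 1 with multinomial resampling [6].

**Theorem 13.** *Assume that the weights are positive and that $N_0\ge504\,Mv_2$. For $m\le M$, let $\phi_m$ be $\eta_m$-integrable, possibly unbounded, and put $\bar\phi_m=\phi_m-\eta_m(\phi_m)$. Algorithm 12 makes at most $127N_0JM$ draws in total. With probability at least $1-M2^{-J}$, it satisfies*

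$$|\hat\eta_m(\phi_m)-\eta_m(\phi_m)|\le\frac{23\,\sigma_m(\bar\phi_m)}{\sqrt{N_0}},\qquad\Big|\frac{c_m}{Z_m}-1\Big|\le\sqrt{\frac{126\,Mv_2}{N_0}} \tag{17}$$

*for all $m\le M$.*

*Proof.* For the analysis, let dropped copies continue to run without entering the medians. Let $\tau$ be the first $k$ at which no copy remains or $c_k/Z_k\notin[\frac12,2]$. For $k\le\tau$,

$$\ell_{k-1}^j/N_k^j\le2/N_0,\qquad N_k^j\le1+2N_0\ell_{k-1}^j. \tag{18}$$

Fix $m$, and stop all processes at $\tau\wedge m$. By (4) and (18),

$$R_k^j(F)=(\Gamma_k^j(F)-\eta_m(F))^2+\frac2{N_0}\Gamma_k^j\Big(\sum_{i=k+1}^mV_iF_i^2\Big)$$

is a nonnegative supermartingale with initial value $R_0(F)=2\sigma_m^2(F)/N_0$. The martingales (3) for the horizons $i<m$ also provide a nonnegative martingale $Y_k^j$ with $Y_0^j\le1$ and $Y_m^j=M^{-1}\sum_{i=0}^{m-1}\ell_i^j$ on $\{\tau\ge m\}$. Set

$$U_k^j=\frac{R_k^j(\bar\phi_m)}{R_0(\bar\phi_m)}+\frac{R_k^j(1)}{R_0(1)}+Y_k^j.$$

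We omit the first term in the trivial cases where $\sigma_m(\bar\phi_m)$ is zero or infinite.

Given the past of all copies, their next steps are independent. Hence $\prod_j(1+U_k^j)$ is a supermartingale starting from at most $4^J$. If $U_m^j>63$ for at least half of the copies, the product is at least $8^J$. This has probability at most $2^{-J}$.

Otherwise, on $\{\tau\ge m\}$, a strict majority of the copies have $U_m^j\le63$. By (18), each of them has made at most $M+126N_0M$ draws, so it has not been dropped. Each of them also satisfies

$$(\ell_m^j-1)^2\le126\,Mv_2/N_0\le\tfrac14,\qquad|\Gamma_m^j(\bar\phi_m)|/\ell_m^j\le2\sqrt{126/N_0}\;\sigma_m(\bar\phi_m).$$

The medians inherit these bounds. Thus (17) holds at time $m$, and $\tau>m$. A union bound over $m$ finishes the proof. ∎

Take $J=\lceil\log_2(M/\delta)\rceil$. For $|\phi_m|\le1$ we have $\sigma_m^2(\bar\phi_m)\le4Mv_2$. For fixed $v_2$, accuracy and $\delta$, Algorithm 12 therefore needs $O(M^2\log M)$ draws in total. By Theorem 8, a filter of constant size can need order $M^{5/2}/\log M$.

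## 7. EXAMPLE: ORNSTEIN–UHLENBECK MODEL

We check (2) for the linear example of [3], scaled to unit diffusion:

$$dX=-aX\,dt+dB,\qquad dS=-bS\,dt+dB,\qquad y_k\sim\mathrm N(X(k\Delta),R).$$

Assume that $0<b\le a$, that $X(0)\sim\mathrm N(0,1/(2a))$, and that the measurement sequence is bounded. Constants may now depend on the parameters and on this bound, but not on $M$.

The uniform condition of [3] with $p=4$ fails when $a$ is large and $b$ is fixed. To see this, condition on the endpoint, apply Jensen's inequality, and restrict the endpoint to $[-1,1]$. The resulting lower bound for $\log\Pi_k(w_k^4)(x)$ has $x^2$-coefficient

$$\frac{3b}{e^{2b\Delta}-1}-\frac{4a}{e^{2a\Delta}-1},$$

which is positive for large $a$.

The averaged condition with $q=3$ holds throughout $0<b\le a$. Put $\kappa=e^{-a\Delta}$ and $u=(1-\kappa^2)/(2a)$. As a function of $x=X(t_k)$, the product $\rho_k\beta_{k,m}$ is proportional to $\exp(-A_kx^2/2+B_kx)$, where $A_{m+1}=B_{m+1}=0$ and

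$$A_k=\frac1R+\frac{\kappa^2A_{k+1}}{1+uA_{k+1}},\qquad B_k=\frac{y_k}R+\frac{\kappa B_{k+1}}{1+uA_{k+1}}.$$

Hence $1/R\le A_k\le C$ and $|B_k|\le C$. The filtering and predictive laws are Gaussian, with bounded means and variances at most $1/(2a)$. The exponential above is therefore bounded, and by Jensen's inequality its predictive mean is bounded away from zero. It follows that $V_{k,m}\le Cz_k$.

Itô's formula gives

$$\log z_k=\frac{a-b}2\big(S(t_{k-1})^2-S(t_k)^2+\Delta\big)-\frac{a^2-b^2}2\int_{t_{k-1}}^{t_k}S^2dt\le\frac{a-b}2\big(S(t_{k-1})^2+\Delta\big).$$

Since $\Pi_k(z_k)=1$, we obtain

$$(\eta_{k-1}\Pi_k)(V_{k,m}^3)\le C\,\eta_{k-1}\big(e^{(a-b)X(t_{k-1})^2}\big)\le C,$$

where the last step uses $a-b<a$. As $3>q_*$, Theorem 2 yields

$$\mathrm E\,|\eta_M^N(\phi)-\eta_M(\phi)|^4\le C\,\|\phi\|_\infty^4\,(M/N)^2$$

for every bounded functional of the whole path.

## 8. CONCLUSION AND DISCUSSION

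The supremum over starting points in a weight moment condition can be replaced by an average, and we have determined the worst-case cost of doing so. Averaged moments of order at least $(3+\sqrt5)/2$ preserve the linear rule. Below this order every sampler with a fixed budget per step needs superlinearly many draws on some models. In particular, asymptotic variances of order $M$ do not imply that order $M$ particles are enough. A varying population makes the asymptotic variance valid at finite sample sizes, up to a constant and a logarithmic factor in cost.

The quantity $v_q$ must still be estimated for the model at hand, and for unfavourable measurements it may grow with $M$. The models of Section 5 are built for each horizon, so they do not exclude better behaviour in a fixed stable model. Our upper bounds do not cover systematic resampling, and the SDEs are assumed to be simulated exactly.
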